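\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Regret of Linear Bandits with a Learned Diffusion Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

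\begin{document}
\maketitle

\begin{abstract}
Diffusion models are used as learned priors for Thompson sampling. In a $d$-dimensional linear bandit with a prior of entropy $H$, exact Thompson sampling has Bayesian regret $O(\sqrt{dHT})$, but it has been open what can be guaranteed when the prior is available only through a network with small mean squared error. We determine the optimal rate for learners that evaluate the network a subexponential number of times. It is governed by the adaptivity of the experiments on which the network is accurate. An ordinary diffusion model gives no worst-case improvement over the prior-free rate $\min\{T,d\sqrt T\}$. A model that is accurate for every fixed linear inverse problem improves this to $(dH)^{1/3}T^{2/3}$ when the latter is smaller, and no further. In general, accuracy on experiments with $r$ adaptive stages gives the rate
$\min\{T,\;T(dH/T)^{(2^r-1)/(2^{r+1}-1)},\;d\sqrt T\}$,
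up to a logarithm and a factor depending on $r$. The lower bound holds for fully adaptive learners and exponentially small network error. The matching algorithm is trained by $r$ regressions on simulated data, and $r=O(\log\log T)$ suffices for regret $O(\sqrt{dHT}\log\log T)$.
\end{abstract}

\section{Introduction}

A learner in a linear bandit chooses actions $a_1,\dots,a_T$ and receives noisy values of $\ip{a_t}{\theta}$ for an unknown $\theta\in\R^d$. Without further knowledge, its regret is of order $d\sqrt T$ in the worst case. A prior can reduce this considerably. If $\theta$ is drawn from a distribution of entropy $H$, Thompson sampling has Bayesian regret $O(\sqrt{dHT})$ \citep{russo2016}. The gain is large when plausible parameters occupy a small part of the space. Such structure is rarely known in closed form, so it is natural to learn it from earlier tasks.

This paper concerns priors that are learned by a diffusion model \citep{song2021}, as proposed for bandits by \citet{hsieh2023}, \citet{aouali2024} and \citet{kveton2024}. Training produces a denoising network with small mean squared error on the training distribution. That guarantee is enough to sample from the prior in polynomial time \citep{chen2023}. We ask whether it is enough to obtain the regret that the prior makes possible.

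There are three ways to condition such a model on the rewards. The \emph{first} combines an ordinary diffusion model with approximate likelihood updates. The works above take this route and report good empirical performance. However, the regret bound of \citet{aouali2024} is for linear-Gaussian models, and \citet{kveton2024} prove asymptotic consistency of the posterior approximation. A regret guarantee for general learned priors has remained open.

The \emph{second} trains the network on simulated inverse problems, so that it represents posterior scores for the operators seen in training \citep{schneider2025,mammadov2026}. This removes the likelihood approximation. A network that is accurate for every operator might seem sufficient for bandits, since the posterior does not depend on how the actions were chosen. The distribution of the network's inputs does depend on it, though, because the operator built by a successful learner is correlated with $\theta$.

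The \emph{third} trains on simulated experiments that are themselves adaptive. It is more laborious, since the simulation may have to call previously trained networks.

We place the three approaches on one scale, indexed by the number $r$ of adaptive stages for which the network is accurate, and find the optimal regret for each $r$. The first two approaches cannot guarantee the Thompson sampling rate, whichever sampler or exploration rule is used with them. The third nearly attains it with a doubly logarithmic number of stages.

\subsection{Related work}

\citet{simchowitz2021} bound the effect of a misspecified prior on Thompson sampling, assuming that posteriors under that prior can be sampled. \citet{cai2024} bound the regret in terms of the offline loss of an autoregressive model when the arms are conditionally independent. For pretrained transformers, the bounds of \citet{lin2024} contain a likelihood ratio between training and deployment policies, which can be exponentially large. Our lower bound shows that a loss from this change of distribution is unavoidable, and gives its order.

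For a fixed operator, \citet{gupta2024} show that posterior sampling from an ordinary diffusion model is intractable if one-way functions exist; see \citet{bruna2024} for further positive and negative results. This does not determine the regret, since a bandit learner chooses its measurements and need not sample from any posterior. Moreover, for $r\ge1$ our network already supplies accurate posterior scores for every fixed operator. We use their idea of making the unobserved part of a signal hard to recover from the observed part. Query lower bounds with inexact scores, for unconditional sampling, were obtained by \citet{xun2026}. The layered form of our instance is a version of pointer chasing \citep{nisan1993}.

The exponents that we find are those of batched bandits with $r+1$ batches \citep{perchet2016,gao2019}. There they result from a restriction on the learner, whereas our learner may adapt after every round. Our algorithm combines the batch schedule of those papers with the log-determinant design of \citet{foster2020}. Its analysis adapts the offline-regression argument of \citet{simchilevi2022}, see also \citet{xu2020}, and its training procedure is a form of forward training \citep{ross2010}. The main new work is in the lower bound.

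\subsection{Main contribution}

For an integer $r\ge0$, put
\begin{equation}\label{eq:rate}
\alpha_r=\frac{2^r-1}{2^{r+1}-1},\qquad
R_r(d,H,T)=\min\Big\{T,\;T\Big(\frac{dH}{T}\Big)^{\alpha_r},\;d\sqrt T\Big\}.
\end{equation}
The middle term equals $T$ for $r=0$, equals $(dH)^{1/3}T^{2/3}$ for $r=1$, and tends to $\sqrt{dHT}$ as $r\to\infty$. We show that $R_r$ is the optimal regret with a network that is accurate to depth $r$, in the sense of Definition~\ref{def:accurate}. Specifically:
\begin{itemize}
\item Theorem~\ref{thm:upper} gives an algorithm that evaluates the network $r$ times and attains the middle term up to a factor $O(r)$. A mean squared error of $H/T$ suffices. The other two terms are attained, up to a logarithm, without the network.
\item Theorem~\ref{thm:lower} shows that every learner with at most $e^{c_rH}$ network evaluations and prior samples can be forced to have regret $c_rR_r$, even when the network error is $e^{-c_rH}$. Here $c_r>0$ depends only on $r$, and $\log d\lesssim_r H\le d$. No complexity assumption is needed.
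\end{itemize}

\section{Background}

\subsection{Bayesian linear bandits}

Let $\A$ be a finite subset of the Euclidean unit ball of $\R^d$. None of our bounds depends on its size. Let $\mu$ be a prior with bounded support such that $|\ip a\theta|\le1$ for all $a\in\A$ and all $\theta$ in the support. A parameter $\theta\sim\mu$ is drawn once. In round $t$ the learner selects $a_t\in\A$ and observes $y_t=\ip{a_t}\theta+z_t$, where the $z_t$ are independent $\N(0,1)$ variables. The Bayesian regret is
\[
\Reg=\E\sum_{t=1}^T\Delta(a_t),\qquad \Delta(a)=\max_{b\in\A}\ip{b-a}{\theta}.
\]
Logarithms are natural unless a base is shown.

\begin{definition}
The prior has \emph{complexity at most} $H\ge1$ if $I(\theta;a_1,y_1,\dots,a_T,y_T)\le H$ for every policy.
\end{definition}

\begin{remark}
This holds if $\mu$ has Shannon entropy at most $H$. It also holds if the support of $\mu$ is covered by $e^{H-1}$ balls of radius $T^{-1/2}$, as one sees by comparing with the uniform mixture over the centers. Thus priors on low-dimensional sets are included. The argument of \citet{russo2016} gives $\Reg=O(\sqrt{dHT})$ for exact Thompson sampling. The algorithm of \citet{abbasi2011}, run in the coordinates of a barycentric spanner of $\A$, has $\Reg=O(d\sqrt T\log(2dT))$ without using $\mu$.
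\end{remark}

\subsection{Denoisers and conditional scores}

\paragraph{The exact denoiser}
A \emph{query} is a pair $q=(Q,\xi)$ consisting of a symmetric $d\times d$ matrix and a vector in $\R^d$. Define
\[
L_q(\theta)=\exp\Big(\ip\xi\theta-\frac12\ip\theta{Q\theta}\Big),\qquad
D(q)=\frac{\int\theta\,L_q(\theta)\,\mu(\dd\theta)}{\int L_q(\theta)\,\mu(\dd\theta)}.
\]
Suppose $y=A\theta+z$ with $z\sim\N(0,I)$, and let $X_u=e^{-u/2}\theta+\sqrt{1-e^{-u}}\,Z$ be the diffused parameter, with independent $Z\sim\N(0,I)$. Completing the square shows that the score of $X_u$ given $y$ is
\begin{equation}\label{eq:score}
x\longmapsto\frac{e^{-u/2}D\big(A^\top A+\lambda I,\;A^\top y+\lambda e^{u/2}x\big)-x}{1-e^{-u}},\qquad \lambda=\frac1{e^u-1}.
\end{equation}
This is the representation of \citet{schneider2025}; see also \citet{mammadov2026}. The case $A=0$ is the score of an ordinary diffusion model. Hence the single function $D$ contains the prior score and all posterior scores.

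\paragraph{Adaptive experiments}
An \emph{experiment of depth} $r\ge1$ has $r$ stages. At stage $s$ it chooses a matrix $A_s$ with $d$ columns, as a function of the earlier observations and an independent seed, and observes $A_s\theta+z_s$ with fresh standard Gaussian noise. The size and norm of $A_s$ are unrestricted. The experiment outputs the query
\[
q=\Big(\sum_{s\le r}A_s^\top A_s,\;\sum_{s\le r}A_s^\top(A_s\theta+z_s)\Big).
\]
An \emph{experiment of depth} $0$ has a single stage with $A_1=\sqrt\lambda\,I$ for a fixed $\lambda\ge0$. Since zero matrices are allowed, an experiment of depth $r$ also has every greater depth. We write $\P_\theta$ for the law of the transcript, meaning the seed and the observations, and $\E_0$ for expectation when $\theta=0$.

\begin{lemma}\label{lem:suff}
For every experiment, $\dd\P_\theta/\dd\P_0=L_q(\theta)$. In particular, the posterior mean given the transcript is $D(q)$.
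\end{lemma}
\begin{proof}
Given the past, the observation $y_s$ at stage $s$ has likelihood ratio $\exp(\ip{y_s}{A_s\theta}-\frac12\norm{A_s\theta}^2)$. The product of these ratios is $L_q(\theta)$.
\end{proof}

\begin{definition}\label{def:accurate}
A measurable map $\widehat D$ from queries to $\R^d$ is an \emph{$(r,\varepsilon)$-accurate denoiser} for $\mu$ if
\[
\E\norm{\widehat D(q)-D(q)}^2\le\varepsilon^2
\]
for every experiment of depth $r$ run on $\theta\sim\mu$. The experiment may be designed with knowledge of $\mu$ and $\widehat D$.
\end{definition}

\begin{remark}
Depth $0$ is the usual $L^2$ assumption on a diffusion model, stated for the denoiser at every noise level. By \eqref{eq:score}, depth $1$ imposes the same assumption on the conditional model of every linear inverse problem at once. It implies accuracy under any distribution of operators that is independent of $\theta$.
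\end{remark}

\section{Staged denoising: theory and implementation}\label{sec:upper}

\subsection{A single stage}

The case $r=1$ shows where the rates come from. Draw $n$ actions from a design whose second moment matrix $\Lambda$ satisfies $a^\top\Lambda^{-1}a\le d$ on $\A$. The rewards carry at most $H$ nats about $\theta$, so the posterior mean predicts a fresh action from this design with mean squared error $O(H/n)$. By Cauchy--Schwarz, it predicts all actions to within $O(\sqrt{dH/n})$. Acting greedily afterwards gives regret of order $n+T\sqrt{dH/n}$, which is $(dH)^{1/3}T^{2/3}$ for the best $n$.

To do better, later measurements must favor actions that already look good. Every such change of design adds one stage to the experiment on which the network has to be accurate.

\subsection{Several stages}

For a distribution $\pi$ on $\A$, write $\Lambda(\pi)=\E_{a\sim\pi}aa^\top$. We use $\norm x_\Lambda^2=x^\top\Lambda x$, and take inverses and determinants on the span of $\A$. The following is the design of \citet{foster2020}.

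\begin{lemma}\label{lem:design}
Let $g:\A\to[0,\infty)$ have minimum $0$, and let $\tau>0$. A maximizer $\pi$ of $\log\det\Lambda(\pi)-\frac d\tau\E_\pi g$ satisfies
\[
\E_\pi g\le\tau,\qquad \norm a^2_{\Lambda(\pi)^{-1}}\le d\Big(1+\frac{g(a)}\tau\Big)\quad\text{for all }a\in\A.
\]
\end{lemma}

Fix phase lengths $n_1\le n_2\le\cdots$. Put $\tau_l=\sqrt{10dH/n_l}$ for $l\ge1$, $\tau_0=\max\{1,\tau_1\}$, and $\hat\theta_0=0$. Phase $l$ of \emph{staged denoising} consists of three steps.
\begin{enumerate}
\item Form the estimated gaps $g_{l-1}(a)=\max_{b\in\A}\ip{b-a}{\hat\theta_{l-1}}$. Let $\pi_l$ be the design of Lemma~\ref{lem:design} for $(g_{l-1},\tau_{l-1})$.
\item Play $n_l$ independent actions from $\pi_l$.
\item Set $\hat\theta_l=\widehat D(q_l)$, where $q_l=(\sum_ta_ta_t^\top,\sum_ta_ty_t)$ sums over all rounds so far.
\end{enumerate}
The algorithm stops as soon as $T$ rounds have been played.

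\begin{theorem}\label{thm:upper}
Let $r\ge1$ and $T>dH$. Suppose that $\mu$ has complexity at most $H$ and that $\widehat D$ is $(r,\varepsilon)$-accurate with $\varepsilon^2\le H/T$. With $b=(T/dH)^{1-\alpha_r}$ and $n_l=\lceil dH\,b^{2-2^{1-l}}\rceil$, staged denoising evaluates $\widehat D$ at most $r$ times and has
\[
\Reg\le210\,r\,T\Big(\frac{dH}T\Big)^{\alpha_r}.
\]
For $T\ge4$ and $r=\lceil\log_2\log_2T\rceil$, this is $O(\sqrt{dHT}\log\log T)$. For $r=\lceil\log_2T\rceil$, the choice $n_l=\lceil dH\rceil2^{l-1}$ gives $\Reg=O(\sqrt{dHT})$.
\end{theorem}

Together with the trivial bound $\Reg\le2T$ and the prior-free bound, this gives regret $O((r+1)\log(2dT)\,R_r)$ for every $r\ge0$ and every $T$.

\subsection{Implementation}

\subsubsection{Offline phase: training by simulation}

The proof uses accuracy only for the $r$ queries $q_1,\dots,q_r$, and it allows a different network for each. These networks can be trained in order. Given $\widehat D_1,\dots,\widehat D_{l-1}$, take a training parameter $\theta\sim\mu$, simulate the first $l$ phases, and regress $\theta$ on $q_l$. By Lemma~\ref{lem:suff}, every square integrable $f$ satisfies
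\[
\E\norm{f(q_l)-\theta}^2=\E\norm{f(q_l)-D(q_l)}^2+\E\norm{D(q_l)-\theta}^2.
\]
Theorem~\ref{thm:upper} therefore applies whenever each of the $r$ regressions has excess risk at most $H/T$. Training requires samples of the prior and no real interaction.

\subsubsection{Online phase: acting without posterior sampling}

On a new task, the learner maintains the pair $(Q,\xi)$. Between phases it evaluates one network and solves one concave maximization over distributions on $\A$. It never simulates a reverse diffusion.

\section{Optimality analysis}\label{sec:lower}

We now consider arbitrary learners. A \emph{learner with budget} $N$ knows $\A,H,T$ and $r$. It receives at most $N$ independent samples from $\mu$ and may evaluate $\widehat D$ at $N$ queries of its choice. The queries can be made at any time, adaptively, and need not come from real data. Its computation is otherwise unlimited. Put
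\[
K_r=2^{(r+1)(r+10)}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $r\ge0$, $d\ge2$, $T\ge1$ and $CK_r\log d\le H\le d$, and put $N=\exp(H/(4K_r))$. There is an action set, depending only on $d$ and $r$, such that for every learner with budget $N$ there are a prior supported on at most $e^H$ points and an $(r,1/N)$-accurate denoiser for which
\[
\Reg\ge\frac{R_r(d,H,T)}{1000\,K_r}.
\]
\end{theorem}

\begin{remark}
Take $H=\log^2d$ and $T=d^2$. Exact Thompson sampling has regret $O(d^{3/2}\log d)$. With polynomially many evaluations, the worst-case regret is $\Omega(d^2)$, that is, linear in $T$, for an ordinary diffusion model. It is $\Omega(d^{5/3})$ for a model that is accurate for every fixed operator. In both cases the network error is smaller than any inverse polynomial.
\end{remark}

\begin{remark}
The order $\log\log T$ in Theorem~\ref{thm:upper} is necessary. Take $H=\sqrt d$, $T=d^2$ and $r\le\frac12\log_2\log d$. Since $\frac12-\alpha_r\ge2^{-r-2}$, we have $R_r\ge\sqrt{dHT}\exp(\frac18\sqrt{\log d})$, while $K_r=\exp(O((\log\log d)^2))$. The regret thus exceeds $\sqrt{dHT}$ by more than any power of $\log T$.
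\end{remark}

\paragraph{The bandit}
Let $m=\lfloor d/2^{r+1}\rfloor$. Arrange $m(2^{r+1}-1)$ coordinates as the nodes of $m$ binary trees. A node at \emph{level} $l\in\{0,\dots,r\}$ is a pair $(i,x)$ with $i\le m$ and $x\in\{\pm1\}^l$. The remaining coordinates, of which there are at least $m$, are \emph{idle} and are assigned level $r$. An action selects a string $x^i\in\{\pm1\}^{r+1}$ for each tree. Its entry at the node $(i,x^i_{1:l})$ is $x^i_{l+1}/m$ for $0\le l\le r$, and its other entries vanish.

Set $h=H/K_r$, $\delta=e^{-h}$ and
\[
\chi=\min\Big\{1,\frac{mh}T\Big\},\qquad \kappa=\chi^{1-\alpha_r},\qquad \eta_l=\frac{\sigma\,\kappa^{1-2^{-l}}}{r+1}\quad(0\le l\le r),
\]
where $\sigma\in(0,1]$ is the largest number for which $\eta_r\le m/\sqrt{8T}$. The $\eta_l$ are nonincreasing and sum to at most $1$. Since $\kappa^{1-2^{-r}}=\chi^{\alpha_r}$, we have
\begin{equation}\label{eq:eta}
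\eta_r=\min\Big\{\frac{\chi^{\alpha_r}}{r+1},\frac m{\sqrt{8T}}\Big\},\qquad \kappa\eta_rT\le mh,\qquad r\eta_{l+1}^2\le\kappa\eta_l\quad(l<r).
\end{equation}
For $w\in\Omega=\{\pm1\}^d$, let $\theta(w)$ be obtained by multiplying each coordinate of level $l$ by $\eta_l$. The mean reward of an action is
\begin{equation}\label{eq:reward}
\frac1m\sum_{i=1}^m\sum_{l=0}^r\eta_l\,w_{(i,x^i_{1:l})}\,x^i_{l+1}\in[-1,1].
\end{equation}
The best action follows the signs down each tree. Its strings $k^i$ are defined by $k^i_{l+1}=w_{(i,k^i_{1:l})}$. We call $k_s=(k^i_s)_{i\le m}$ the $s$-th \emph{key}, for $1\le s\le r+1$. The nodes visited by the best action are \emph{on the path}; their positions are determined by $k_1,\dots,k_r$. Let $v$ list the signs of all other coordinates in increasing order of index. Then $w\mapsto(k_1,\dots,k_{r+1},v)$ is a bijection onto $\{\pm1\}^d$.

A \emph{cell of order} $s$ is a subset of $\Omega$ obtained by fixing $k_1,\dots,k_s$. For $0\le s\le r+1$, let $\Pi_sf(w)$ denote the average of $f$ over the cell of order $s$ that contains $w$.

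\paragraph{The prior}
Put $\rho_s=\exp(2^{(r+6)s}h)$, $\rho=\rho_{r+1}$ and $M=\lceil\rho^6\rceil$. We draw a \emph{codebook} $(w_j)$ indexed by $j\in[M]^{r+1}$. The key $k_s$ of $w_j$ is a uniform sign vector attached to the prefix $j_{1:s}$, and its vector $v$ is a uniform sign vector attached to $j$. All these vectors are independent. The prior $\mu$ is the law of $\theta(w_j)$ for uniform $j$. Its support has at most $e^H$ points, because $(r+1)\log M\le7(r+1)2^{(r+6)(r+1)}h\le H$.

\paragraph{The denoiser}
Write $L_q(w)=L_q(\theta(w))$ and define
\[
F_q=\frac{L_q}{\Pi_rL_q},\qquad G_q=\frac{L_q}{\Pi_{r+1}L_q},\qquad W_q=\delta\sum_j\Pi_rL_q(w_j).
\]
Thus $F_q(w)$ measures the evidence for $w$ beyond its first $r$ keys, and $G_q(w)$ measures the evidence for its signs off the path. An index $j$ is \emph{admitted} at $q$ if
\[
F_q(w_j)\le2\rho\qquad\text{or}\qquad G_q(w_j)\ge\frac1{2\delta}.
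\]
Let $[q]$ be the query obtained by rounding every entry of $q$ down to a multiple of $\delta/(2d^2)$. For each of the countably many rounded queries, draw an independent vector $U_{[q]}$ uniformly from $[0,1)^d$. With the floor taken coordinatewise, set
\begin{equation}\label{eq:denoiser}
\widetilde D(q)=\frac{\sum_{j\text{ admitted}}L_q(w_j)\,\theta(w_j)}{W_q+\sum_{j\text{ admitted}}L_q(w_j)},\qquad
\widehat D(q)=\delta\Big\lfloor\frac{\widetilde D([q])}{\delta}+U_{[q]}\Big\rfloor.
\end{equation}
Once the codebook and $U$ are fixed, $\widehat D$ is a deterministic function.

This denoiser ignores a codeword when a query singles it out using only signs on the path. An experiment of depth $r$ almost never does so. Each stage can locate one more level of the path, and a measurement that reaches beyond the known levels also collects evidence off the path. A bandit learner, in contrast, must stay close to the path to keep its regret small. The next two propositions make these statements precise under the assumptions of Theorem~\ref{thm:lower}.

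\begin{proposition}\label{prop:accuracy}
With probability at least $1-\delta$ over the codebook, $\widehat D$ is $(r,1/N)$-accurate for every value of $U$.
\end{proposition}

\begin{proposition}\label{prop:regret}
For every learner with budget $N$,
\[
\P\Big(\sum_{t=1}^T\Delta(a_t)>\frac{\eta_rT}{100}\Big)\ge0.12,
\]
where the probability is also taken over the codebook and $U$.
\end{proposition}

\section{Conclusion, limitations and future work}

The regret that a learned diffusion prior can guarantee is determined by the depth of the experiments on which it is accurate. Accuracy for all fixed inverse problems leaves a polynomial gap to exact Thompson sampling. Depth of order $\log\log T$ is necessary and sufficient to close the gap up to logarithmic factors, and the required networks can be trained by simulation from prior samples.

The lower bound treats the network as a black box. We do not show that the hard denoiser has a small circuit, and the result does not predict failure on any particular data set. It also does not cover training schemes that choose the operator with direct access to $\theta$, or that withhold part of the data from the network. We have not optimized $K_r$. The design step of our algorithm can be expensive when $\A$ is exponentially large. It would be useful to identify classes of priors for which accuracy at depth $1$ already permits the rate $\sqrt{dHT}$.

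\appendix

\section{Standard inequalities}

Besides Hoeffding's inequality, we use the following results.

\paragraph{Relative entropy}
If $X-\E_PX$ is sub-Gaussian under $P$ with variance proxy $s^2$, the Donsker--Varadhan formula gives
\begin{equation}\label{eq:dv}
(\E_{P'}X-\E_PX)^2\le2s^2\,\KL(P'\|P).
\end{equation}
For every event $E$, data processing gives
\begin{equation}\label{eq:fano}
P'(E)\log\frac1{P(E)}\le\KL(P'\|P)+\log2.
\end{equation}

\paragraph{Hypercontractivity}
Let $g:\{\pm1\}^n\to\R$ have Fourier--Walsh coefficients $\hat g(J)$, and let $\nu\in[0,1]$. With the norm taken under the uniform measure,
\begin{equation}\label{eq:bonami}
\sum_{J\subset[n]}\nu^{|J|}\hat g(J)^2\le\norm g_{1+\nu}^2.
\end{equation}
See \citet{bonami1970} and \citet[Chapter~9]{odonnell2014}.

\paragraph{Sign patterns}
A list of $p\ge n$ real polynomials of degree at most $k$ in $n$ variables takes at most $(8ekp/n)^n$ sign patterns in $\{-,0,+\}^p$ \citep{warren1968,goldberg1995}.

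\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $d'\le d$ be the dimension of the span of $\A$. A maximizer exists, and $\Lambda(\pi)$ is invertible on the span. The derivative of the objective towards the point mass at $a$ is nonpositive, so
\[
\norm a^2_{\Lambda(\pi)^{-1}}-d'-\frac d\tau\big(g(a)-\E_\pi g\big)\le0.
\]
The second claim follows from $\E_\pi g\ge0$. The first follows by choosing $a$ with $g(a)=0$.
\end{proof}

Write $\Lambda_l=\Lambda(\pi_l)$ and $e_l=\norm{\theta-\hat\theta_l}_{\Lambda_l}$.

\begin{lemma}\label{lem:error}
Under the assumptions of Theorem~\ref{thm:upper}, every phase $l\le r$ that ends before round $T$ satisfies $d\,\E e_l^2\le\tau_l^2$.
\end{lemma}
\begin{proof}
Let $\mathcal F_i$ be the history after $i$ rounds of phase $l$, and put $V_i=\E\norm{\theta-\E[\theta\mid\mathcal F_i]}_{\Lambda_l}^2$. The matrix $\Lambda_l$ is $\mathcal F_0$-measurable, so $V_i$ is nonincreasing in $i$.

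Let $(a,y)$ be the action and reward in round $i$ of the phase. Given $\mathcal F_{i-1}$, the action has law $\pi_l$ and is independent of $\theta$. Given also $a$, the reward is the sum of a variable in $[-1,1]$ and an independent standard Gaussian, so it has variance proxy $2$. By \eqref{eq:dv},
\[
V_{i-1}=\E\,\mathrm{Var}(\ip a\theta\mid\mathcal F_{i-1},a)\le4I(\theta;y\mid\mathcal F_{i-1},a).
\]
Summing over $i$ and using the chain rule gives $n_lV_{n_l}\le4H$.

All actions of a phase can be drawn at its start. The first $l$ phases therefore form an experiment of depth $l$, whose posterior mean is $D(q_l)$ by Lemma~\ref{lem:suff}. Since $\Lambda_l\preceq I$ and $n_l\le T$, we obtain $\E e_l^2\le8H/n_l+2\varepsilon^2\le10H/n_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Comparison of the gaps.} Define
\[
X_l=\max_{a\in\A}\max\{\Delta(a)-2g_l(a),\;g_l(a)-2\Delta(a),\;0\}.
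\]
By Lemma~\ref{lem:design} and the bound $g_{l-1}\le2\Delta+X_{l-1}$,
\[
|\ip a{\theta-\hat\theta_l}|\le\sqrt d\,e_l\sqrt{1+\frac{X_{l-1}+2\Delta(a)}{\tau_{l-1}}}\le\frac{\Delta(a)}2+Y_l,
\qquad
Y_l=\sqrt d\,e_l\Big(1+\sqrt{\frac{X_{l-1}}{\tau_{l-1}}}\Big)+\frac{d\,e_l^2}{\tau_{l-1}}.
\]
Applying this to $a$ and to an optimal action gives $\Delta(a)\le g_l(a)+\frac12\Delta(a)+2Y_l$. Applying it to $a$ and to a maximizer $\hat a$ of $\ip\cdot{\hat\theta_l}$ gives $g_l(a)\le\frac32\Delta(a)-\frac12\Delta(\hat a)+2Y_l$. Hence $X_l\le4Y_l$.

\textbf{Recursion.} Put $x_l=\E X_l/\tau_l$. Lemma~\ref{lem:error}, Cauchy--Schwarz and $\tau_l\le\tau_{l-1}$ give $x_l\le8+4\sqrt{x_{l-1}}$. Since $x_0\le2$ and $8+4\sqrt{30}<30$, induction gives $x_l\le30$. A round of phase $l+1$ thus has expected regret at most $2\tau_l+\E X_l\le32\tau_l$. Consequently,
\begin{equation}\label{eq:phases}
\Reg\le2n_1+32\sum_ln_{l+1}\tau_l,
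\end{equation}
where the sum is over the phases $l\ge1$ that end before round $T$.

\textbf{Choice of the phase lengths.} Let $R=dHb=T(dH/T)^{\alpha_r}$. As $1-\alpha_r=1/(2-2^{-r})$, we have $n_{r+1}=T$, so at most $r$ phases end before round $T$. Moreover, $n_1\le2R$ and
\[
n_{l+1}\tau_l\le2dH\,b^{2-2^{-l}}\cdot\sqrt{10}\,b^{-1+2^{-l}}=2\sqrt{10}\,R.
\]
Thus $\Reg\le(4+64\sqrt{10}\,r)R\le210rR$. If $2^r\ge\log_2T$, then $\frac12-\alpha_r\le2^{-r-1}$ gives $R\le\sqrt{2dHT}$. For the doubling schedule, at most $\lceil\log_2T\rceil$ indices have $n_l<T$. The sum in \eqref{eq:phases} is then geometric, with terms $2\sqrt{10dHn_l}$, and $n_1\le2\sqrt{dHT}$. This gives the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

The argument has three parts. We first prove two lemmas about uniform signs. We then show that an experiment of depth $r$ almost always leads to a query at which the true index is admitted, which gives Proposition~\ref{prop:accuracy}. Finally, we show that a learner with small regret is unlikely to notice if the true codeword is deleted from the denoiser, which gives Proposition~\ref{prop:regret}.

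Throughout, $C$ is sufficiently large. In particular, $h\ge C\log d$ is large, $d\ge K_r\ge2^{10}$, and $m\ge d/2^{r+2}\ge r+1$. Every action has squared norm $(r+1)/m\le1$, as required. Note also that $N=\delta^{-1/4}$ and $\rho\ge\delta^{-64}$.

\subsection{Two lemmas on uniform signs}

The first lemma says that strong evidence about a sign vector rarely concentrates on an independently chosen set of coordinates. Its proof is a variant of the small-set expansion argument \citep[Chapter~9]{odonnell2014}.

\begin{lemma}\label{lem:split}
Let $x$ be uniform on $\{\pm1\}^n$, let $y$ be any observation of $x$, and let $f$ be the posterior density of $x$ with respect to the uniform measure. Let $S\subset[n]$ be independent of $(x,y)$, and suppose that $\P(J\subset S)\le2^{-|J|/\beta}$ for all $J\subset[n]$, where $\beta\ge1$. Write $f_S$ for the average of $f$ over the coordinates outside $S$. Then, for $a,b\ge1$,
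\[
\P\big(f(x)>a,\;f(x)\le b\,f_S(x)\big)\le b^{1/2}a^{-1/(8\beta)}.
\]
\end{lemma}
\begin{proof}
Fix $y$, and let $\overline\E$ denote expectation over $S$ and an independent uniform point of the cube. Put $\nu=2^{-1/\beta}$ and $g=f^{1/(1+\nu)}$, so that $\norm g_{1+\nu}=1$. By \eqref{eq:bonami},
\[
\overline\E\,g_S^2=\sum_J\P(J\subset S)\,\hat g(J)^2\le1.
\]
Since $\overline\E f_S=1$, Cauchy--Schwarz gives $\overline\E[gf_S^{1/2}]=\overline\E[g_Sf_S^{1/2}]\le1$. Let
\[
\gamma=\frac1{1+\nu}-\frac12\ge\frac{1-\nu}4\ge\frac1{8\beta}.
\]
On the event $E$ in the statement, $f=g\,f^{1/2}f^{-\gamma}\le g\,(bf_S)^{1/2}a^{-\gamma}$. Hence $\P(E\mid y)=\overline\E[f\one_E]\le b^{1/2}a^{-\gamma}$.
\end{proof}

The second lemma bounds the information in adaptive measurements by their energy.

\begin{lemma}\label{lem:energy}
Let $x$ be uniform on $\{\pm1\}^n$. For $t\le T$, let $y_t=\ip{b_t}x+z_t$, where $b_t$ is a function of $y_1,\dots,y_{t-1}$ and the $z_t$ are independent standard Gaussians. If $\norm{b_t}_1\le1$ and $\sum_t\norm{b_t}^2\le\omega$ almost surely, then
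\[
I(x;y)\le\omega,\qquad \E\norm{\E[x\mid y]}^2\le2\omega.
\]
\end{lemma}
\begin{proof}
Write $I=I(x;y)$, $\bar x=\E[x\mid y]$ and $V_t=\mathrm{Var}(\ip{b_t}x\mid y_{<t})\le1$. Applying \eqref{eq:dv} to linear functions of $x$ gives $\E\norm{\bar x}^2\le2I$. The Gaussian capacity bound gives $2I\le\sum_t\E V_t$.

The innovations $\zeta_t=y_t-\E[y_t\mid y_{<t}]$ are martingale differences with conditional variance $1+V_t\le2$, and $\E[\ip{b_t}x\zeta_t]=\E V_t$. The vector $\sum_tb_t\zeta_t$ is a function of $y$ with second moment at most $2\omega$. Therefore
\[
2I\le\E\Big\langle x,\sum_tb_t\zeta_t\Big\rangle=\E\Big\langle\bar x,\sum_tb_t\zeta_t\Big\rangle\le\sqrt{2I}\sqrt{2\omega}.
\]
Since $I$ is finite, $I\le\omega$, and both claims follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:accuracy}}

An experiment may be tailored to the codebook. We therefore need a comparison with uniform signs that holds for all queries at once. Let $\mathcal G$ be the family of sets
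\[
\Big\{w\in\Omega:\ \sum_{w'\in\mathcal C_s(w)}e^{P(w,w')}\ge1\Big\},
\]
where $0\le s\le r+1$, the set $\mathcal C_s(w)$ is the cell of order $s$ containing $w$, and $P$ is a real polynomial of degree at most two. Let $\mathcal S$ consist of the intersections of four sets, each of which belongs to $\mathcal G$ or has its complement in $\mathcal G$.

Suppose that $q(w)=(Q,\xi(w))$ with $Q$ fixed and $\xi$ affine in $w$. Then $\log L_{q(w)}(w')-\log L_{q(w)}(w)$ is quadratic in $(w,w')$. It follows that, for every $a>0$,
\begin{equation}\label{eq:family}
\big\{w:\ L_{q(w)}(w)\le a\,(\Pi_sL_{q(w)})(w)\big\}\in\mathcal G,
\end{equation}
where the query is held fixed in the average $\Pi_s$.

The codewords with a given prefix $j_{1:s}$ lie in one cell of order $s$. Call the codebook \emph{regular} if, for every $0\le s\le r$, every prefix of length $s$ and every set in $\mathcal S$, the fraction of these codewords in the set exceeds the fraction of that cell in the set by at most $\rho^{-2}$.

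\begin{lemma}\label{lem:regular}
The codebook is regular with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
On $\Omega\times\Omega$ we may write $P=\sum_{i\le n}c_i\phi_i$, where the $\phi_i$ are the $n\le3d^2$ multilinear monomials of degree at most two. They take values $\pm1$. With $u_i=e^{c_i}$, membership of $w$ in the corresponding set of $\mathcal G$ is decided by the sign of
\[
\sum_{w'\in\mathcal C_s(w)}\prod_iu_i^{1+\phi_i(w,w')}-\prod_iu_i.
\]
For each $s$, these are $2^d\ge n$ polynomials of degree at most $2n$ in $u$. The bound on sign patterns gives $|\mathcal G|\le(r+2)(16e\,2^d)^n\le e^{3d^3}$, and so $|\mathcal S|\le e^{13d^3}$.

Fix a prefix and a set, and condition on the keys of the prefix. The fraction in question is an average of $M$ independent variables in $[0,1]$, one for each value of the next index. Each has mean equal to the fraction of the cell in the set. There are at most $e^H\le e^d$ prefixes. By Hoeffding's inequality and a union bound, the failure probability is at most $\exp(d+13d^3-2M\rho^{-4})\le\delta$.
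\end{proof}

Now let $r\ge1$, and fix an experiment of depth $r$. Let $L_s$ be the likelihood function of its first $s$ stages, with $L_0=1$. Put
\[
F_s=\frac{L_s}{\Pi_sL_s},\qquad G_s=\frac{L_s}{\Pi_{r+1}L_s}.
\]
Then $F_r=F_q$ and $G_r=G_q$ for the output $q$. Evaluating these functions at the true $w$, define
\[
\Ev_s=\{F_{s-1}\le\rho_{s-1},\;F_s>\rho_s,\;G_s\le\delta^{-2}\},\qquad 1\le s\le r.
\]

\begin{lemma}\label{lem:stage}
If $w$ is uniform on a cell of order $s-1$, then $\P(\Ev_s)\le3\delta$.
\end{lemma}
\begin{proof}
Let $\overline\E$ denote expectation when $w$ is uniform on the cell and the transcript is drawn independently from $\P_0$. By Lemma~\ref{lem:suff}, $\P(E)=\overline\E[L_s\one_E]$ for events $E$ determined by $w$ and the first $s$ stages.

Let $S$ be the union of the subtrees rooted at the nodes $(i,k^i_{1:s})$, $i\le m$. Let $\Pi'$ denote the uniform conditional expectation given $k_1,\dots,k_s$ and the signs in $S$. These data determine all $r+1$ keys. Put
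\[
\ell=\frac{L_s}{L_{s-1}},\qquad \varphi=\frac\ell{\Pi_s\ell},\qquad \psi=\frac\ell{\Pi'\ell},\qquad \beta=2^r,\qquad a=(\rho_{s-1}\delta^{-3})^{8\beta}.
\]
Since $\delta^{-1}\le\rho_{s-1}$, we have $\rho_{s-1}a/\delta\le\rho_{s-1}^{32\beta+2}\le\rho_s$. We cover $\Ev_s$ by three events.

\textbf{(i) $F_{s-1}\le\rho_{s-1}$, $\varphi\le a$ and $F_s>\rho_s$.} On this event,
\[
\Pi_sL_s<L_s/\rho_s\le\delta\,(\Pi_{s-1}L_{s-1})(\Pi_s\ell).
\]
The inequality between the outer terms defines an event $E$ that depends on $w$ only through $k_1,\dots,k_s$. Hence
\[
\P(E)=\overline\E[(\Pi_sL_s)\one_E]\le\delta\,\overline\E[(\Pi_{s-1}L_{s-1})(\Pi_s\ell)]=\delta.
\]
The last equality holds because, under $\P_0$, each $\ell(w')$ has conditional mean one given the earlier stages, and each $L_{s-1}(w')$ has mean one.

\textbf{(ii) $\psi>\delta^{-3}$ and $G_s\le\delta^{-2}$.} Here $L_s\le\delta^{-2}\Pi_{r+1}L_s\le\delta\,\psi\,\Pi_{r+1}L_s$. The function $\Pi_{r+1}L_s$ depends on $w$ only through the keys, and $\Pi'\psi=1$. The probability is therefore at most $\delta\,\overline\E[\psi\,\Pi_{r+1}L_s]=\delta$.

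\textbf{(iii) $F_{s-1}\le\rho_{s-1}$, $\varphi>a$ and $\psi\le\delta^{-3}$.} The probability of this event is at most
\[
\rho_{s-1}\,\overline\E\big[(\Pi_{s-1}L_{s-1})\,\ell\,\one\{\varphi>a,\ \psi\le\delta^{-3}\}\big].
\]
The factor $\Pi_{s-1}L_{s-1}$ is constant on the cell and has mean one under $\P_0$. After conditioning on the seed and the earlier stages, it suffices to bound the probability of $\{\varphi>a,\psi\le\delta^{-3}\}$ for a single observation $A\theta(w)+z$, with $A$ fixed and $w$ uniform on the cell.

The free coordinates in the cell are the $m$ signs that form $k_s$, whose positions are fixed, and a remaining vector $x$. These are independent and uniform. Subtracting the contribution of $k_1,\dots,k_s$ from the observation leaves $y'=A'x+z$ for a fixed matrix $A'$. The pair $(x,y')$ is independent of $k_s$, and hence of $S$. If $f$ is the posterior density of $x$ given $y'$, then $\varphi=f(x)$ and $\psi=f(x)/f_S(x)$.

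In each tree, $S$ is one of two disjoint subtrees, chosen by an independent fair sign. Each subtree has at most $\beta$ nodes. A set $J$ that can be contained in $S$ thus meets at least $|J|/\beta$ trees, and $\P(J\subset S)\le2^{-|J|/\beta}$. By Lemma~\ref{lem:split}, event (iii) has probability at most $\rho_{s-1}\delta^{-3/2}a^{-1/(8\beta)}\le\delta$.
\end{proof}

\begin{lemma}\label{lem:admitted}
Let $r\ge0$, let the codebook be regular, and let $w=w_j$ with $j$ uniform. For every experiment of depth $r$,
\[
\P\big(F_q(w)>\rho,\;G_q(w)<\delta^{-1}\big)\le(4r+2)\delta.
\]
\end{lemma}
\begin{proof}
\textbf{The case $r\ge1$.} We first transfer Lemma~\ref{lem:stage} to the codebook. Fix a prefix of length $s-1$. For any $w$ in its cell,
\[
\P_{\theta(w)}(\Ev_s)=\E_0\Big[(\Pi_{s-1}L_{s-1})\;\E_{z_s}\int_0^{\rho_{s-1}}\one\{F_{s-1}(w)>u\}\,\one_{\Ev_s}\,\dd u\Big].
\]
Here the first $s-1$ stages are drawn from $\P_0$, and the observation at stage $s$ is $A_s\theta(w)+z_s$. When the earlier stages and $z_s$ are fixed, the query after stage $s$ has a fixed matrix and a vector that is affine in $w$. By \eqref{eq:family}, the integrand is the indicator of a set in $\mathcal S$. The factor $\Pi_{s-1}L_{s-1}$ is constant on the cell and has mean one. Averaging over the codewords with the given prefix and using regularity, we find
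\[
\P(\Ev_s)\le3\delta+\rho_{s-1}\rho^{-2}\le4\delta.
\]

We have $F_0=1\le\rho_0$. If $F_r>\rho$, there is therefore a first index $s^*\in\{1,\dots,r\}$ with $F_{s^*}>\rho_{s^*}$. Unless one of the events $\Ev_s$ occurs, $G_{s^*}>\delta^{-2}$. For fixed $w$, the process $1/G_s=\Pi_{r+1}L_s(w)/L_s(w)$ is an average of likelihood ratios against $\P_{\theta(w)}$. It is thus a nonnegative martingale under that law, and $s^*$ is a stopping time. Markov's inequality, applied conditionally at $s^*$, gives
\[
\P\big(s^*\text{ exists},\;G_{s^*}>\delta^{-2},\;G_r<\delta^{-1}\big)\le\delta.
\]
The total is at most $(4r+1)\delta$.

\textbf{The case $r=0$.} The observation is $\sqrt\lambda\,\eta_0w+z$. Suppose first that $w$ is uniform on $\Omega$, with posterior density $f$. Then $F_q=f$ and $G_q=f/f_S$, where $S$ is the set of the $m$ roots. The experiment is invariant under permutations of the coordinates, so the probability in question is unchanged if $S$ is replaced by any other set of size $m$. We may thus let $S$ contain one independent uniform element from each of $m$ disjoint pairs. Lemma~\ref{lem:split} with $\beta=1$ bounds the probability by $\delta^{-1/2}\rho^{-1/8}\le\delta$. For fixed $z$ the event is a set in $\mathcal S$ by \eqref{eq:family}, so passing to a regular codebook adds at most $\rho^{-2}\le\delta$.
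\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:accuracy}]
By Lemma~\ref{lem:regular}, we may assume that the codebook is regular. Fix an experiment of depth $r$ with output $q$. The posterior of the index is $p_j=L_q(w_j)/Z_q$, where $Z_q=\sum_jL_q(w_j)$. The transcript has density $Z_q/M^{r+1}$ with respect to $\P_0$, so
\[
\E[W_q/Z_q]=M^{-(r+1)}\,\E_0W_q=\delta.
\]
Since $\norm{\theta(w)}_\infty\le1$, rounding the query changes $\log L_q(w)$ by at most $\delta$ for every $w$. It changes $F_q$ and $G_q$ by a factor of at most $e^{2\delta}\le2$. An index that is not admitted at $[q]$ therefore satisfies $F_q(w_j)>\rho$ and $G_q(w_j)<\delta^{-1}$.

Let $\tilde p_j$ be the weight of index $j$ in $\widetilde D([q])$, and assign the remaining mass to an extra index with parameter $0$. For admitted $j$,
\[
\tilde p_j\ge e^{-2\delta}\frac{L_q(w_j)}{Z_q+W_q}\ge p_j\Big(1-2\delta-\frac{W_q}{Z_q}\Big).
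\]
The total variation distance $\mathrm{TV}=\sum_j(p_j-\tilde p_j)_+$ is thus at most $2\delta+W_q/Z_q$ plus the posterior mass of the indices that are not admitted. Lemma~\ref{lem:admitted} gives $\E\,\mathrm{TV}\le(4r+5)\delta$. Finally, $\norm{\widetilde D([q])-D(q)}_\infty\le2\,\mathrm{TV}$ and $\norm{\widehat D(q)-\widetilde D([q])}_\infty\le\delta$ for every $U$. Hence
\[
\E\norm{\widehat D(q)-D(q)}^2\le8d(4r+5)\delta+2d\delta^2\le\delta^{1/2}=N^{-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regret}}

\begin{proof}
Let $j^*$ be the true index. Write $k_1,\dots,k_r$ for the first keys of $w_{j^*}$, write $u=k_{r+1}$ for its last key, and let $v$ be its signs off the path.

\textbf{Cost of leaving the path.} Say that an action \emph{departs at level} $l$ in tree $i$ if $l$ is the least index with $x^i_{l+1}\ne k^i_{l+1}$. Let $c_t$ be the sum of $2\eta_l/m$ over the trees in which $a_t$ departs, where $l$ is the level of departure. By \eqref{eq:reward}, $c_t\le\Delta(a_t)$. Put
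\[
\Gamma_t=c_1+\dots+c_t,\qquad B=\frac{\eta_rT}{100}.
\]
It suffices to prove that $\P(\Gamma_T>B)\ge0.12$.

Given all the keys, the mean reward of $a_t$ is a known number plus $\ip{b_t}v$, where $b_t$ is determined by $a_t$ and $\norm{b_t}_1\le1$. A tree with departure at level $l$ contributes $m^{-2}\sum_{l'>l}\eta_{l'}^2\le\kappa\eta_l/m^2$ to $\norm{b_t}^2$, by \eqref{eq:eta}. Therefore
\begin{equation}\label{eq:cost}
\norm{b_t}^2\le\frac{\kappa\,c_t}{2m}.
\end{equation}

\textbf{A modified run.} Define $\widetilde D^-$ and $\widehat D^-$ by omitting $j^*$ from both sums over admitted indices in \eqref{eq:denoiser}. We keep $U$ and $W_q$ unchanged; the latter depends only on the first $r$ keys of the codewords. Run the learner with $\widehat D^-$, using the same parameter, seed and reward noise. Replace any prior sample whose index is $j^*$ by $0$. In this \emph{modified run}, $u$ and $v$ are independent uniform sign vectors that influence the learner only through the rewards. The next three steps concern this run.

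\textbf{The last key is not learned.} Condition on all randomness except $u$ and the reward noise. Each mean reward is a known number plus a linear function of $u$ whose coefficients have absolute value at most $\eta_r/m$. Lemma~\ref{lem:energy} applies with $\omega=T\eta_r^2/m\le m/8$. Let $x_t\in\{\pm1\}^m$ collect the last entries of the strings chosen in round $t$. Then
\[
\E\ip{x_t}u=\E\ip{x_t}{\E[u\mid y]}\le\sqrt m\sqrt{2\omega}\le\frac m2.
\]
The fraction of pairs $(t,i)$ with $x_{t,i}\ne u_i$ thus has mean at least $1/4$, and exceeds $1/8$ with probability at least $1/7$. Each such pair involves a departure and adds at least $2\eta_r/m$ to $\Gamma_T$. Hence $\Gamma_T>\eta_rT/4>B$ with probability at least $1/7$.

\textbf{Early queries carry little evidence for $v$.} Call a query \emph{early} if it is made while the accumulated cost is at most $B$. Condition on all randomness except $v$ and the reward noise, and put
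\[
y'_t=\one\{\Gamma_t\le B\}\ip{b_t}v+z_t.
\]
Until the cost exceeds $B$, the values $y'_1,\dots,y'_{t-1}$ determine the history, and hence $a_t$ and $\Gamma_t$. Afterwards the coefficient of $v$ is zero. Thus $y'$ satisfies the assumptions of Lemma~\ref{lem:energy} and determines all early queries. By \eqref{eq:cost} and \eqref{eq:eta},
\[
I(v;y')\le\frac{\kappa B}{2m}\le\frac h{200}.
\]
Let $E$ be the event that $G_{[q]}(w_{j^*})\ge1/(2\delta)$ for some early query $q$. For a fixed query and fixed keys, $G_{[q]}$ has mean one over uniform $v$. If $v$ and $y'$ were independent, Markov's inequality would bound the probability of $E$ by $2N\delta\le e^{-h/2}$. By \eqref{eq:fano},
\[
\P(E)\le\frac{h/200+\log2}{h/2}\le0.02.
\]

\textbf{Other queries do not detect the deletion.} Consider a query with $G_{[q]}(w_{j^*})<1/(2\delta)$. If $j^*$ is not admitted at $[q]$, the two denoisers agree. Otherwise $F_{[q]}(w_{j^*})\le2\rho$. There are $M$ indices with prefix $j^*_{1:r}$, so $W_{[q]}\ge\delta M\,\Pi_rL_{[q]}(w_{j^*})$. The weight of $j^*$ in $\widetilde D([q])$ is therefore at most $2\rho/(\delta M)$, and
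\[
\norm{\widetilde D([q])-\widetilde D^-([q])}_\infty\le\frac{4\rho}{\delta M}.
\]
At the first use of $[q]$, the vector $U_{[q]}$ is independent of the codebook, of $j^*$ and of the run so far. The two rounded answers then differ with probability at most $4d\rho/(\delta^2M)$. Later uses of $[q]$ repeat the same answers. The probability of any such disagreement is at most $4Nd\rho/(\delta^2M)\le\delta$.

\textbf{Return to the actual run.} A prior sample has index $j^*$ with probability at most $N/M\le\delta$. So, with probability at least $\frac17-0.02-2\delta\ge0.12$, the modified run has $\Gamma_T>B$, no sample is replaced, and $\widehat D$ agrees with $\widehat D^-$ at every early query. On this event the two runs take the same actions up to and including the round in which the cost first exceeds $B$. Hence $\Gamma_T>B$ in the actual run as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

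\begin{proof}
By Propositions~\ref{prop:accuracy} and~\ref{prop:regret}, there are a codebook and a value of $U$ for which $\widehat D$ is $(r,1/N)$-accurate and $\sum_t\Delta(a_t)>\eta_rT/100$ with probability at least $0.12-\delta\ge0.1$. For this prior and denoiser, $\Reg\ge\eta_rT/1000$.

We have $m\ge d/2^{r+2}$, and so $\chi\ge\min\{1,dH/T\}/(2^{r+2}K_r)$. Using $\alpha_r\le\frac12$ in \eqref{eq:eta}, we conclude that
\[
\eta_rT\ge\min\bigg\{\frac{T\min\{1,dH/T\}^{\alpha_r}}{(r+1)\sqrt{2^{r+2}K_r}},\;\frac{d\sqrt T}{2^{r+2}\sqrt8}\bigg\}\ge\frac{R_r(d,H,T)}{K_r}.\qedhere
\]
\end{proof}

\end{document}
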